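# One Bit Closes the Gap: Learning to Price from the Clock and the Stock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who knows her demand function can price a finite inventory optimally from a table indexed by the date and the remaining stock. Algorithms for unknown demand instead keep records of their price experiments. We ask whether those records are needed in the non-parametric model of Wang, Deng and Ye.

We show that one bit of memory is necessary and sufficient. With the date, the stock and one bit, the retailer attains regret $O(n^{-1/2}\log^3 n)$, which is optimal up to logarithms even among policies with unlimited memory. She stores everything else in the inventory level itself. Without the bit, regret need not vanish, and we find the exact limit of the minimax regret for every compact family of demand functions. When stock is known to be scarce, an explicit table attains regret $O(n^{-2/3})$, and no fixed number of bits improves this order.

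## 1. Introduction

The classical solution of the single-product revenue management problem is a *price table*: look up the date and the number of units left, and post the price found there [7]. The past matters only through the stock.

Policies that learn demand look quite different. The algorithm of Wang, Deng and Ye [14] remembers a price interval and the sales recorded at each test price, and it attains the nearly optimal regret $O(n^{-1/2}\log^{4.5}n)$. It consults the remaining stock only to stop at a stockout. Its authors conclude that reacting to inventory fluctuations is a secondary concern under demand uncertainty.

We ask the opposite question. Can a seller who sees the stock, but keeps no records, still learn? The stock is one number that pools the sales made at all past prices, and near-optimal pricing largely dictates its value. It is therefore not clear that it can hold anything useful.

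Our contributions are as follows.

1. **One bit suffices** (Theorem 1). A deterministic policy that uses the date, the stock and one flag has regret $O(n^{-1/2}\log^3n)$ uniformly over the non-parametric class.

2. **A table does not suffice, and its loss can be computed exactly** (Theorem 2). The minimax regret of tables converges to an explicit quantity defined by pairs of demand functions. It is zero exactly when higher demand never calls for selling fewer units. This condition can fail for a family of two linear functions.

3. **Under scarcity, finite memory has its own rate** (Theorem 3). If the inventory constraint is known to bind, a one-line table has regret $O(n^{-2/3})$. There is a family on which every policy with $k$ memory states has regret $\Omega((kn)^{-2/3})$.

## 2. Literature Review

Gallego and van Ryzin [7] solved the problem with known demand, and Besbes and Zeevi [3] introduced the learning version. The closest work to ours is [14], whose model and benchmark we use. Lei, Jasin and Sinha [9] later matched the order $n^{-1/2}$ by a bisection method. All these learning algorithms store price estimates and sales counts. Our outer loop is a shrinking-interval search of the kind used in [9, 14]. The new part is how to run it without such storage.

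Feedback rules for pricing with little demand information appear in Besbes and Maglaras [2], Chen and Farias [5], and Ma, Simchi-Levi and Teo [12]. These papers concern financial milestones, forecast errors and adversarial arrivals, respectively. Kim and Randhawa [8] obtain a cube-root loss for queues with known demand, from a balance similar to the one behind Theorem 3. We know of no earlier study of the minimax regret of price tables.

Learning with a clock and finite memory goes back to Cover [6]; see [1] for a survey. Liau et al. [10] solve bandit problems with a constant number of words of logarithmic length. Lyu and Huang [11] show that Lipschitz bandits with one bit have near-optimal regret if batch boundaries are adaptive, and linear regret if they are fixed in advance. These models have no inventory.

The general idea of using the environment as memory is known as stigmergy; see Peshkin, Meuleau and Kaelbling [13]. In our problem that memory is noisy, moves in one direction only, and determines the revenue. We also use two standard tools: merge sort, and the monotone coupling of counting processes [15].

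## 3. Problem Formulation

### 3.1 Model and Assumptions

The season is $[0,n]$ and the initial stock is $\lfloor nx\rfloor$. This is the size-$n$ problem of [14] after a change of time scale. Prices lie in $[\underline p,\overline p]\cup\{p_\infty\}$, where $\underline p>0$ and $p_\infty$ shuts off demand. Cumulative sales $N_t$ have intensity $\lambda(p_t)$. Every policy posts $p_\infty$ once the stock is gone.

Let $\gamma$ be the inverse of $\lambda$, and let $r(q)=q\gamma(q)$. Let $p^u$ maximize $p\lambda(p)$, let $p^c$ minimize $|\lambda(p)-x|$, and put $p^D=\max\{p^u,p^c\}$.

**Assumption 1.** For constants $M,K\ge1$ and $m_L,m_U,\eta>0$:

1. $0\le\lambda\le M$, and $(p'-p)/K\le\lambda(p)-\lambda(p')\le K(p'-p)$ for $p<p'$.
2. On the range of $\lambda$, the function $r(q)+m_Uq^2/2$ is concave and $r(q)+m_Lq^2/2$ is convex.
3. $\underline p+\eta\le p^D\le\overline p-\eta$.

The first two conditions follow from Assumption 1 of [14]. The third is a uniform version of the convention in [14] that $p^D$ is interior. Call this class $\Gamma$. In the supremum norm, $p^u$ and $p^c$ are continuous in $\lambda$, being unique optimizers. The class is closed, hence compact by Arzelà–Ascoli.

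Write $q^D=\lambda(p^D)$, $r^D=r(q^D)$, $z=r'(q^D)$ and $\beta=\min\{1,\eta/K\}$. Then
$$\beta\le q^D\le\min\{x,\lambda(\underline p)-\beta\},\qquad 0\le z\le\overline p,\qquad z(x-q^D)=0.\tag{1}$$

### 3.2 Memory and the Minimax Regret Objective

A *$k$-state policy* posts $p_t=\pi(t,N_{t-},b_{t-})$. The measurable function $\pi$ is fixed before the season, and $b_t$ takes $k$ values and is determined by the history. Two special cases concern us:

- A **table** has $k=1$.
- A **one-bit policy** has $k=2$, and $b$ changes only at finitely many dates fixed in advance. At each such date it is overwritten by a function of the date and $N_t$.

Neither kind of policy remembers past prices. As in [3, 14], regret is measured against the deterministic upper bound $nr^D$:
$$R_n^\pi(\lambda)=1-\frac1{nr^D}\,\mathbb E\int_0^np_t\lambda(p_t)\,dt .$$

Put $\Delta(p)=r^D+z(\lambda(p)-q^D)-p\lambda(p)$, where the revenue at $p_\infty$ is zero. This function is bounded, and $\Delta(p)\le\frac{m_L}2(\lambda(p)-q^D)^2$ on $[\underline p,\overline p]$. By (1),
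$$nr^D-\int_0^np_t\lambda(p_t)\,dt=\int_0^n\Delta(p_t)\,dt+z\Big(nx-\int_0^n\lambda(p_t)\,dt\Big).\tag{2}$$

## 4. Main Results: The One-Bit Algorithm

### 4.1 Preliminary Ideas

Ignore logarithms for the moment. By time $t$, a good policy prices within $\delta=t^{-1/4}$ of $p^D$. Price adjustments of size $\delta$ are therefore affordable, and they can hold $N_t$ within $1/\delta$ units of a prescribed line. So the average sales rate $N_t/t$ can be controlled to accuracy $\delta^3$, which is three digits in base $1/\delta$.

The first digit is forced, since $N_t/t$ must be close to $q^D$. We use the second to hold the current price. The third holds a running difference between the revenues at two test prices.

Updating these digits requires different sales paths to cross. Under a table, two paths that meet become indistinguishable. With one bit, two groups of paths can pass through each other, which is enough to carry out a pass of merge sort. Repeated passes let us *rewrite* the digits by an arbitrary function (Lemma 3).

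### 4.2 The One-Bit Algorithm

**Theorem 1.** *For every $n\ge2$ there is a one-bit policy $\pi$ with*
$$\sup_{\lambda\in\Gamma}R_n^\pi(\lambda)\le\frac{C(\log n)^3}{\sqrt n},$$
*where $C$ depends only on $x$, the price range and the constants in Assumption 1.*

The power of $n$ cannot be improved. Theorem 2 of [14] gives worst-case regret $\Omega(n^{-1/2})$ for every policy on the family
$$\lambda(p)=\tfrac12+\theta-\theta p,\qquad\theta\in[\tfrac13,\tfrac23],\quad p\in[\tfrac12,\tfrac32],\quad x=2,\tag{3}$$
and this family satisfies Assumption 1.

Let $A$ be a large constant, $\bar\delta$ a small constant, and $\Lambda=(\log n)^2$. The algorithm runs in epochs $[t,2t]$ with $t$ of the form $n2^{-j}$. The parameters of an epoch are
$$\delta=\Big(\frac{A^2\Lambda}t\Big)^{1/4},\quad w=\frac\Lambda\delta,\quad H=\frac{Aw}\delta,\quad m=\frac H\delta,\quad\kappa=\Big\lceil\frac1\delta\Big\rceil,\quad a=A\delta\log\frac1\delta .$$
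The first epoch starts at the smallest such $t=t_0$ with $\delta\le\bar\delta$.

A *label* is a pair $(s,p)$ with
$$s\in\tfrac{\delta}{8K}\mathbb Z\cap[0,M],\qquad p\in\tfrac\delta8\mathbb Z\cap[\underline p+\tfrac\eta2,\overline p-\tfrac\eta2].$$
Its *code* is $\sigma=s+\delta p/(16K\overline p)$. Distinct labels have codes $\Omega(\delta^2)$ apart. The label is *correct* if
$$|p-p^D|\le\delta\qquad\text{and}\qquad|s-\lambda(p)|\le\delta/(4K).$$
In that case $|\sigma-q^D|\le2K\delta$. The *offset* from this code at time $u$ is $U=N_u-\sigma u$.

---

**Algorithm OBA (One-Bit Algorithm)**

**Step 1. Initialization.** Find a label and steer $N_{t_0}/t_0$ to its code (Lemma 4).

For $t=t_0,2t_0,\dots,n/4$, perform Steps 2 and 3.

**Step 2. Compare two prices.** Put $p_1=p+\delta/4$, $p_2=p-\delta/4$ and $\alpha=p_2/p_1$. Repeat the following round $\kappa$ times, allowing time $t/(8\kappa)$ for each rewriting.

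- (a) Post $p_1$ for time $m$.
- (b) Rewrite the offset $U$ to $\sigma m-(U+\sigma m)/\alpha$.
- (c) Post $p_2$ for time $m$.
- (d) Rewrite $U$ to $-\alpha U$, clipped to $[-H,H]$.

In the last round, replace (d) by a decision. Read $\hat V=-\alpha U$. Decide *up* if $s>x$ or $\hat V>0$, and *down* otherwise. Rewrite the offset to $U^*=3KH$ for up, or $U^*=-3KH$ for down.

**Step 3. Update the label.**

- (a) Let $p'$ be $p_1$ (up) or $p_2$ (down), rounded to the next epoch's price grid. Post $p'$ for time $m$.
- (b) Let $s'$ be $\sigma+(U-U^*)/m$, rounded to the next epoch's rate grid.
- (c) Use the time until $2t$ to rewrite $N_u/u$ to the code of $(s',p')$.

**Step 4. Finish the season.** On $[n/2,n]$, steer total sales to $\sigma n$ if $\sigma<x-2K\delta$, and otherwise to just below $nx$ (Lemma 6).

---

The label is never stored outside the stock. Whenever it is needed, it is read from the date, $N_u$ and the bit. The parameters satisfy three relations, each with a factor $A$ to spare:

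- $m\delta^2=Aw$. The signal in one round exceeds the rounding error.
- $t\delta^2=AH$. The counter fits between neighboring codes.
- $t=Am/\delta$. All the samples fit in one epoch.

## 5. Proof of Theorem 1

We choose $A$ large, then $\bar\delta\le1/A$ small, then $n$ large. Small $n$ is covered by the constant $C$. In Lemmas 5 and 6, constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$ or $\bar\delta$. We analyze the policy with unlimited stock and show that, with high probability, the limit is never reached.

Write $N_t=\mathcal N(\int_0^t\lambda(p_u)\,du)$ with $\mathcal N$ a unit Poisson process. Let $L=C_0\log n$, and let $G$ be the event that
$$|\mathcal N(y')-\mathcal N(y)-(y'-y)|\le\sqrt{L(y'-y)}+L\qquad\text{for all }0\le y\le y'\le Mn.$$
For $C_0$ large, $\mathbb P(G^c)\le1/n$. This follows from Bernstein's inequality, a union bound over integer endpoints, and monotonicity of $\mathcal N$. For $0<v\le1$, put $g(v)=3LM/v$.

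**Lemma 1.** *Let $e$ be an affine function with slope $e'$ and $N_t\le e(t)$. Suppose that after time $t$ the demand rate is at most $e'-v$ whenever $N_u>e(u)$. Then on $G$, $N_u\le e(u)+g(v)$ for $u\ge t$. The symmetric statement holds for a lower barrier.*

**Proof.** Suppose $N_u>e(u)$, and let $u-\tau$ be the start of the current excursion above $e$. Then $N_{u-\tau}\le e(u-\tau)+1$, so
$$N_u-e(u)\le1-v\tau+\sqrt{LM\tau}+L\le1+\frac{LM}{4v}+L\le g(v).\qquad\square$$

A *move* on $[t,t']$ is a finite family of *lanes*. A lane consists of an entry interval $I$, an exit point $y$, a color in $\{0,1\}$ and a price pair $(p^-,p^+)$. Draw the segment from the midpoint of $I$ at time $t$ to $y$ at time $t'$. The lane's rule posts $p^+$ on or above this segment, and $p^-$ below it.

The move has *clearance* $\omega$ if the following hold:

- All entry intervals are disjoint.
- Any two lanes of the same color have entry intervals at least $\omega$ apart and exit points at least $\omega$ apart, in the same order.

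A lane's *corridor* is the set of points at vertical distance less than $\omega/2$ from the triangle spanned by $\{t\}\times I$ and $(t',y)$. Corridors of the same color are disjoint, because the gap between their triangles is affine in time.

A move therefore defines a one-bit policy. At time $t$, set the bit to the color of the lane whose entry interval contains $N_t$. Afterwards, follow the rule of the corridor of that color containing the current point. Here and below, unspecified prices are $p_\infty$ and unspecified bits are $0$.

**Lemma 2.** *Suppose that $N_t$ lies in the entry interval $I$ of a lane, that $g(v)<\omega/2$, and that*
$$\lambda(p^+)+v\le\frac{y-y_0}{t'-t}\le\lambda(p^-)-v\qquad\text{for all }y_0\in I.$$
*Then on $G$, only $p^-$ and $p^+$ are posted, and $|N_{t'}-y|\le g(v)$.*

**Proof.** Consider the process that follows this lane's rule everywhere. By Lemma 1, applied to the two sides of the triangle, it stays within $g(v)$ of the triangle. It thus remains in the corridor and coincides with the actual process. $\square$

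The next lemma is the heart of the construction. Given a resolution $\epsilon$, define the *register* $Z_u$ as the point $\sigma\in\epsilon\mathbb Z$ with $N_u/u\in[\sigma-\epsilon/2,\sigma+\epsilon/2)$.

**Lemma 3 (Rewriting).** *Let $S\subset\epsilon\mathbb Z$ be finite, and let $f:S\to\epsilon\mathbb Z$ satisfy $|f(\sigma)-\sigma|\le d$, where $d\ge\epsilon$. Attach a price pair to each value of $f$. Let $h=\lceil\log_2|S|\rceil+2$ and $0<\tau\le t$. Suppose that*
$$25hdt/\tau\le v\le1\qquad\text{and}\qquad g(v)\le\epsilon t/5.$$
*There is a one-bit policy on $[t,t+\tau]$, independent of $\lambda$, with the following property on $G$. If $Z_t=\sigma\in S$ and the pair attached to $f(\sigma)$ satisfies*
$$\lambda(p^+)+2v\le\sigma\le\lambda(p^-)-2v,$$
*then only this pair is posted, and $|N_{t+\tau}-f(\sigma)(t+\tau)|\le g(v)$.*

**Proof.** List $S$ as $\sigma_1<\sigma_2<\cdots$, and call the line $u\mapsto\sigma_ju$ *ray $j$*. Regard the elements of $S$ as items with sorting key $f$. Each item carries the price pair of its key. We use $h$ moves of length $\tau/h$.

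*Centering.* The first move takes the rounding cell of each $\sigma_j$ to ray $j$. Its color is the parity of $\sigma_j/\epsilon$. In a later move starting at time $u$, the entry interval of ray $j$ is $[\sigma_j-\epsilon/4,\sigma_j+\epsilon/4]\,u$.

*Sorting.* The next $h-2$ moves perform the passes of a stable bottom-up merge sort. A pass merges adjacent sorted runs in pairs, and an item whose rank changes from $i$ to $j$ travels from ray $i$ to ray $j$. Color the items of left runs $0$ and those of right runs $1$. Items of the same color keep their relative order.

*Merging.* Items with equal keys now occupy consecutive rays. The last move has one color and one lane for each key. The lane's entry interval is the convex hull of the entry intervals of those rays. Its exit point is the key multiplied by $t+\tau$.

Every move has clearance $\epsilon t/2$. It remains to check the slopes.

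Two items change order only if $f$ inverts them, which requires their original values to be within $2d$. So the rank of item $\sigma$ rises by at most the number of points of $S$ in $(\sigma,\sigma+2d]$, and it falls by at most the number in $[\sigma-2d,\sigma)$. Its ray therefore always has slope within $2d$ of $\sigma$. Items with equal keys also have original values within $2d$ of each other.

Consequently, in every lane used by item $\sigma$, the entry points $\sigma'u$ and the exit point $\sigma''u'$ have $\sigma'$ and $\sigma''$ within $5d$ of $\sigma$. Since $u\le2t$,
$$\Big|\frac{\sigma''u'-\sigma'u}{u'-u}-\sigma\Big|\le5d+10d\,\frac{2th}\tau\le v.$$
Lemma 2 now applies to each move in turn. Its error $g(v)\le\epsilon t/5$ leaves the path inside the next entry interval. $\square$

Say that the policy is *on track* at the start $t$ of an epoch if $|N_t-\sigma t|\le2w$ for the code $\sigma$ of a correct label.

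**Lemma 4.** *There is a one-bit policy on $[0,t_0]$ that is on track at $t_0$ on $G$.*

**Proof.** See Appendix A.1. $\square$

We need one more event. For a deterministic set of times $T$, the exponential martingale gives
$$\mathbb E\exp\Big(\theta\int_T(dN_u-\lambda(p_u)\,du)\Big)\le\exp\big(M|T|(e^\theta-1-\theta)\big).$$
Hence the integral has absolute value at most $\sqrt{LM|T|}+L$ with probability at least $1-n^{-2}$.

Let $G'$ be the event that this bound holds whenever $T$ is the union of the Step 2(a) intervals, or of the Step 2(c) intervals, over rounds $j,\dots,\kappa$ of one epoch. There are at most $n$ such sets, so $\mathbb P(G'^c)\le1/n$.

**Lemma 5.** *Steps 2 and 3 can be implemented by a one-bit policy. On $G\cap G'$, if the policy is on track at $t$, then it is on track at $2t$, and all prices in between are within $2a$ of $p^D$.*

**Proof.** *Part 1: Implementation.* Use the resolution $\epsilon=w/t=\delta^3/A^2$. While a price within $\delta$ of $p$ is posted for time $m$, the offset changes by at most
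$$\tfrac32K\delta m+\sqrt{LMm}+L\le2KH.\tag{4}$$
Also $\frac12\le\alpha\le1$ and $(1-\alpha)m=O(H)$, and each round resets the offset to size at most $3KH$. So, provided each rewriting errs by at most $H/2$, the offset during every sample is at most $C_1H$ in size, with $C_1$ independent of $A$.

Define each rewriting on all register values whose offset from some code is at most $(C_1+1)H$ in size. Apply the stated formula to the offset read from the register, and round the resulting target rate to $\epsilon\mathbb Z$. In Step 3(c), omit the values for which $(s',p')$ is not a label.

These register values, and their images in Step 2, have offsets $O(H)$. The rays of distinct codes are $\Omega(t\delta^2)=\Omega(AH)$ apart. For large $A$, the nearest code therefore identifies the label. By (4), the sign of the offset identifies the decision throughout Step 3(a). Thus every sample price is a function of $(u,N_u)$.

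Attach the pair $(p-a,p+a)$ to targets in Step 2, and $(p'-a,p'+a)$ to targets in Step 3(c). These prices are feasible because $a\le\eta/2$ when $\bar\delta$ is small. Steps 2 and 3(a) take time at most $t/4+5t/A\le t/2$, so at least $t/2$ remains for Step 3(c).

We check the hypotheses of Lemma 3 with $v=a/(4K)$, for a rewriting that starts at $u\in[t,2t]$.

- Since $|S|=O(1/\epsilon)$ and $\epsilon\ge\delta^5$, we have $h=O(\log(1/\delta))$.
- In Step 2, $d=O(\delta^2)$ and $u/\tau=O(1/\delta)$. In Step 3(c), $d=O(\delta)$ and $u/\tau\le4$. In both cases $25hdu/\tau=O(\delta\log(1/\delta))\le v$ for large $A$.
- For small $\bar\delta$, $v\le1$. For large $n$, $g(v)=O(L/\delta)\le w/5$.
- The register is within $O(\delta)$ of $\lambda(p)$ and of $\lambda(p')$, while a price change of $a$ changes demand by at least $4v$. This gives the condition on the price pair.

Each reading and each rewriting therefore has error $O(w)$. This is below $H/2$, as required.

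*Part 2: The comparison.* Let $X_{1,i}$ and $X_{2,i}$ be the sales in the two samples of round $i$, and put $\xi_i=X_{1,i}-\alpha X_{2,i}$. Without rounding, (a)–(c) transform an offset $V$ as follows:
$$V\ \mapsto\ V+X_{1,i}-\sigma m\ \mapsto\ \sigma m-\frac{V+X_{1,i}}\alpha\ \mapsto\ -\frac{V+\xi_i}\alpha .$$
The maps in (b) and (d) are $2$-Lipschitz. So the offsets $V_i$ after each round satisfy $|V_0|\le2w$ and
$$V_i=\operatorname{clip}_{[-H,H]}(V_{i-1}+\xi_i)+O(w)\quad(i<\kappa),\qquad\hat V=V_{\kappa-1}+\xi_\kappa+O(w).\tag{5}$$

Put $\bar\xi=m\big(p_1\lambda(p_1)-p_2\lambda(p_2)\big)/p_1$. On $G'$, for every $j$,
$$\Big|\sum_{i=j}^\kappa(\xi_i-\bar\xi)\Big|=O\big(\sqrt{L\kappa m}\big)=O\big(H\sqrt{L/\Lambda}\big)=o(H).\tag{6}$$

Suppose $p^u\ge p+\delta/2$. Then $r'(\lambda(p^u))\le0$, so $r'\le-m_U\delta/(4K)$ on $[\lambda(p_1),\lambda(p_2)]$. This interval has length at least $\delta/(2K)$. Hence $\bar\xi\ge cm\delta^2=cAw$, where $c=m_U/(8K^2\overline p)$.

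Let $C_2w$ bound the errors in (5), and take $A\ge2C_2/c$. Unrolling (5) with $\operatorname{clip}(y)\ge\min\{H,y\}$ gives
$$\hat V\ge\min\Big\{V_0+\sum_{i=1}^\kappa(\xi_i-C_2w),\ \ \min_{1\le j<\kappa}\Big[H-C_2w+\sum_{i>j}(\xi_i-C_2w)\Big]\Big\}.$$
By (6), the first term is at least $cH/2-2w-o(H)$, and the others are at least $H-C_2w-o(H)$. Thus $\hat V>0$. Symmetrically, $p^u\le p-\delta/2$ implies $\hat V<0$.

*Part 3: The new label.* If $s>x$, then $\lambda(p-\delta/4)\ge s>q^D$, so $p^D>p-\delta/4$. If $s\le x$, then $\lambda(p+\delta/4)\le x$, so $p^c\le p+\delta/4$.

Together with Part 2, this shows that *up* implies $p^D\in[p-\delta/2,p+\delta]$, and *down* implies $p^D\in[p-\delta,p+\delta/2]$. The next epoch has precision $\delta'=2^{-1/4}\delta$, and
$$|p'-p^D|\le\tfrac34\delta+\tfrac1{16}\delta<\delta'.$$

Before rounding, the estimate in Step 3(b) differs from $\lambda(p')$ by $O(w/m+\sqrt{L/m})=O(\delta^{3/2})$. So $(s',p')$ is a correct label. If $\sigma'$ is its code, Lemma 3 gives $|N_{2t}-2t\sigma'|\le w+w/5$. Since $w$ increases from one epoch to the next, the policy is on track at $2t$. $\square$

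**Lemma 6.** *Step 4 can be implemented by one move. On $G$, if the policy is on track at $n/2$, then all later prices are within $2a$ of $p^D$, and $N_n\le nx-1$. If also $z>0$, then $nx-N_n=O(\sqrt{\Lambda n})$.*

**Proof.** Take $t=n/2$. Give each code $\sigma\le x+2K\delta$ a lane of color $0$, with entry interval $[\sigma t-2w,\sigma t+2w]$ and price pair $(p-a,p+a)$. All correct labels are included.

A code below $x-2K\delta$ exits at $\sigma n$. The remaining $O(1/\delta)$ codes, in decreasing order, exit at $nx-w,\ nx-2w,\dots$. These points are within $O(w/\delta)=O(\sqrt{\Lambda n})=o(\delta n)$ of $nx$.

The move thus preserves order and has clearance $w$. The slopes in the lane of $\sigma$ are $\sigma+O(\delta)$. Lemma 2 applies with $v=a/(4K)$, and $N_n$ is within $w/5$ of the exit point. If $z>0$, then $q^D=x$, so a correct code belongs to the second group. $\square$

We can now finish the proof, allowing constants to depend on $A$ and $\bar\delta$. On $G\cap G'$ the stock limit is never reached. Step 1 contributes $O(t_0)=O(\Lambda)$ to $\int\Delta(p_u)\,du$. Each epoch $[t,2t]$, including Step 4, contributes
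$$O(a^2t)=O\big((\log n)^2\sqrt{\Lambda t}\big).$$
These contributions sum to $O(\sqrt n\log^3n)$. By Lemma 6 and the definition of $G$, the last term of (2) is at most $O(\sqrt{\Lambda n})$. The complement of $G\cap G'$ adds $O(1)$ to the expected loss. Dividing by $nr^D\ge n\underline p\beta$ proves Theorem 1. $\square$

## 6. Lower Bound Examples and the Value of a Price Table

### 6.1 The Bit Is Necessary

Extend $\gamma_\lambda$ by $\overline p$ below the range of $\lambda$, and by $\underline p$ above it. Define
$$\ell_\lambda(q)=1-\frac{q\gamma_\lambda(q)}{r^D_\lambda},\qquad\bar q_\lambda=\min\{x,\lambda(\underline p)\}.$$
The function $\ell$ is jointly continuous in $(\lambda,q)$. It is convex in $q$ on $[0,\lambda(\underline p)]$, because $r'\le\overline p$. On $[0,\bar q_\lambda]$ it is nonnegative and vanishes only at $q^D_\lambda$.

For $\mathcal F\subseteq\Gamma$, with $\lambda\le\mu$ understood pointwise, define
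$$\rho(\mathcal F)=\sup_{\substack{\lambda,\mu\in\mathcal F\\ \lambda\le\mu}}\ \ \min_{\substack{0\le q\le q'\\ q\le\bar q_\lambda,\ q'\le\bar q_\mu}}\max\{\ell_\lambda(q),\ell_\mu(q')\}.$$

**Theorem 2.** *Let $\mathcal F\subseteq\Gamma$ be nonempty and compact. For every $n$, every table has worst-case regret at least $\rho(\mathcal F)$ on $\mathcal F$. Moreover,*
$$\lim_{n\to\infty}\ \inf_{\text{tables }\pi}\ \sup_{\lambda\in\mathcal F}R_n^\pi(\lambda)=\rho(\mathcal F)\le\tfrac12 .$$
*In particular, tables achieve vanishing regret on $\mathcal F$ if and only if $\lambda\le\mu$ implies $q^D_\lambda\le q^D_\mu$ within $\mathcal F$.*

**Proof.** Fix a table and a pair $\lambda\le\mu$. Drive both sales processes by one unit-intensity Poisson point process on $[0,n]\times[0,M]$. A point $(t,y)$ is a sale if $y$ is below the current demand rate.

When the two sales counts agree, the table posts the same price in both. Every sale under $\lambda$ is then also a sale under $\mu$. Since jumps have size one, $N^\lambda_t\le N^\mu_t$ at all times.

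Thus $q=\mathbb EN_n^\lambda/n$ and $q'=\mathbb EN_n^\mu/n$ are feasible in the definition of $\rho$. Jensen's inequality gives $R_n^\pi(\lambda)\ge\ell_\lambda(q)$ and $R_n^\pi(\mu)\ge\ell_\mu(q')$, which proves the lower bound. The upper bounds are proved in Appendix A.2. $\square$

**Example.** Keep the price range and stock of (3), and take $\lambda(p)=3-2p$ and $\mu(p)=\frac52-p$. Then $\lambda\le\mu$, but $q^D_\lambda=\frac32>\frac54=q^D_\mu$. On $[1,2]$,
$$\ell_\lambda(q)=(1-\tfrac23q)^2,\qquad\ell_\mu(q)=(1-\tfrac45q)^2.$$
The minimum in $\rho$ occurs at $q=q'=15/11$. Every table therefore has regret at least $1/121$ on one of these two functions, for every $n$.

In contrast, no two distinct functions in (3) are comparable, so that family has $\rho=0$. Tables can learn the family that is statistically hard, yet they fail on a pair that is easy to tell apart.

**Remark.** The obstruction is also local. Suppose $q^D_\lambda<x$ and $\lambda$ satisfies Assumption 1 with room to spare. Add to $r$ a small, smooth, nonnegative bump, supported near $q^D_\lambda$ and with negative slope there. This raises demand and lowers the optimal quantity. Every neighborhood of $\lambda$ in $\Gamma$ therefore has $\rho>0$.

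### 6.2 Scarce Stock

Let $\Gamma^c=\{\lambda\in\Gamma:q^D=x\}$, the case $p^c\ge p^u$. Here the obstruction disappears, and we can find the exact rate.

**Theorem 3.**

*(a) Let $W(t)=(\sqrt n+\min\{t,n-t\})^{2/3}$. The table*
$$\pi(t,N)=\operatorname{clip}_{[\underline p,\overline p]}\Big(\frac{N-xt}{W(t)}\Big)$$
*has regret $O(n^{-2/3})$ uniformly on $\Gamma^c$.*

*(b) Let $x=1$, $[\underline p,\overline p]=[1,2]$, and $\lambda_\theta(p)=1+\theta-p$ for $\theta\in[\frac54,\frac74]$. These functions satisfy Assumption 1 and have $q^D=x$. There are absolute constants $c,C>0$ such that, for $n\ge Ck^2$, every $k$-state policy has*
$$\sup_\theta R_n^\pi(\lambda_\theta)\ge c\,(kn)^{-2/3}.$$

The idea behind (b) is that many prices must share a narrow range of stock levels. Each price receives few levels, and keeping the stock on those levels is costly.

**Proof.** Part (a) is proved in Appendix A.3. For (b), we have $p^D=\theta$ and $z=\theta-1>0$. Also $\Delta(p)=(\lambda_\theta(p)-1)^2$ at every price, including $p_\infty$.

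Write $\lambda_t=\lambda_\theta(p_t)$, and let $D=\max\{1,\sup_\theta n\theta R_n^\pi(\lambda_\theta)\}$. By (2) and the stock constraint,
$$\mathbb E_\theta\int_0^n(\lambda_t-1)^2\,dt\le D,\qquad\text{and hence}\qquad\mathbb E_\theta|N_t-t|\le\sqrt{nD}+\sqrt{2n}\le3\sqrt{nD}.$$

It suffices to show $k^2D^3\ge c'n$, since for $n\ge Ck^2$ this also forces $D>1$. Put $\delta=4\sqrt{D/n}$ and $\tau=(3200kD)^2$. We may assume $\delta<1$ and $\tau\le n/2$, as otherwise the claim is immediate.

Draw $\theta$ uniformly from $[\frac54,\frac74]$ and, independently, $t$ uniformly from $[n/2,n]$. Define
$$S_{\theta,t}=\big\{y\in\mathbb Z_{\ge0}:\ |y-t|\le24\sqrt{nD},\ \ |\pi(t,y,b)-\theta|\le\delta\text{ for some state }b\big\}.$$
By Markov's inequality, the events $|N_t-t|>24\sqrt{nD}$ and $|\lambda_t-1|>\delta$ each have probability at most $1/8$. So $\mathbb P(N_t\in S_{\theta,t})\ge3/4$. Averaging over $\theta$ gives
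$$\mathbb E|S_{\theta,t}|\le49\sqrt{nD}\cdot k\cdot4\delta=784kD.$$

Let $\mathbb Q$ be the law of $\theta$, $t$ and the path up to $t$ when the intensity is changed to $1$ on $(t-\tau,t]$. A Poisson variable with mean $\tau$ has all atoms at most $\tau^{-1/2}$. Therefore $\mathbb Q(N_t\in S_{\theta,t})\le784kD/\sqrt\tau<1/4$.

Pinsker's inequality and the likelihood formula for point processes [4] now give
$$\frac12\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\mathbb E\int_{t-\tau}^t(\lambda_u\log\lambda_u-\lambda_u+1)\,du\le\mathbb E\int_{t-\tau}^t(\lambda_u-1)^2du\le\frac{2\tau D}n .$$
Substituting the value of $\tau$ gives $k^2D^3\ge c'n$. $\square$

## 7. Conclusion and Future Work

The remaining stock can hold everything that a near-optimal learning algorithm needs, apart from one bit. That bit allows sales paths to cross. Without it, higher demand always produces higher sales, and Theorem 2 shows that this is the only asymptotic obstacle.

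Algorithm OBA changes prices often and relies on an exact inventory count, so it is best read as a result about information. It remains open how much memory is needed when price changes are limited or the count is noisy. It is also open whether a one-bit policy can avoid the logarithmic factor.

## Appendix

### A.1 Proof of Lemma 4

Constants here may depend on $A$ and $\bar\delta$. The first epoch has $\bar\delta/2<\delta\le\bar\delta$, so $t_0=\Theta(\log^2n)$ and the number of labels is bounded.

There are fixed prices $\hat p_1,\dots,\hat p_F$ and a tolerance $\zeta\in(0,1)$ such that estimates of all $\lambda(\hat p_i)$ within $\zeta$ determine a correct label. Indeed, choose any $\hat\lambda\in\Gamma$ consistent with the estimates. Round $p^D(\hat\lambda)$ to obtain $p$, and round $\hat\lambda(p)$ to obtain $s$. For a fine grid and small $\zeta$, correctness follows from the Lipschitz bound and the uniform continuity of $p^D$ on $\Gamma$.

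*Recording the estimates.* Fix an integer $Q\ge8M/\zeta$. Put $B=\lceil(\log n)^{3/2}\rceil$ and $B_i=Q^{F-i}B$. Stage $i=1,\dots,F$ has two parts:

1. Post $\hat p_i$ for time $QB_i/(2M)$.
2. For time $B_i/\beta$, post $p_\infty$ if $N$ is a multiple of $B_i$, and $\underline p$ otherwise.

Since $\lambda(\underline p)\ge2\beta$ and $L=o(B)$, on $G$ the second part reaches the next multiple of $B_i$. The stage therefore adds $D_iB_i$ sales, where $D_i$ is an integer with
$$0\le D_i<Q,\qquad|2MD_i/Q-\lambda(\hat p_i)|\le2M/Q+o(1)\le\zeta.$$
At a fixed time of order $B$, the count is $jB$, where $j<Q^F$ has base-$Q$ digits $D_1,\dots,D_F$. So $j$ determines a correct label.

*Reaching its code.* Use the price pair $(\underline p,p_\infty)$ and $v=\beta/4$ throughout. Let $u_1=(\log n)^{7/4}$, and let $\epsilon$ be a small constant with $\beta/\epsilon\in\mathbb Z$.

First, a one-color move takes each count $jB$ to $(\beta+j\epsilon)u_1$ at time $u_1$. Its slopes are $\beta+j\epsilon+o(1)$ and it has clearance $B$, so Lemma 2 applies.

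Second, on $[u_1,2u_1]$, rewrite $\beta+j\epsilon$ to $\beta+l\epsilon$, where $l$ is the rank, among all codes, of the code determined by $j$. Here $h=O(1)$ and $d=O(\epsilon)$, so Lemma 3 applies when $\epsilon$ is small.

Third, a one-color move takes the interval of radius $\epsilon u_1/2$ around $2u_1(\beta+l\epsilon)$ to $\sigma t_0$ at time $t_0$, where $\sigma$ is the $l$-th code. This move preserves order and has clearance $\epsilon u_1$. Its slopes are $\sigma+o(1)$. For a correct label and small $\bar\delta$, (1) gives $\beta/2\le\sigma\le\lambda(\underline p)-\beta/2$. Lemma 2 then yields $|N_{t_0}-\sigma t_0|=O(L)\le2w$. $\square$

### A.2 Proof of the Upper Bounds in Theorem 2

*The bound $\rho\le\frac12$.* Let $\lambda\le\mu$, and take $q=q^D_\lambda/2$ and $q'=\max\{q,q^D_\mu\}$. Convexity and $\ell_\lambda(0)=1$ give $\ell_\lambda(q)\le\frac12$. Either $q'=q^D_\mu$, or $q'$ lies in the lower half of $[q^D_\mu,q^D_\lambda]$. In both cases, convexity and $\ell_\mu\le1$ give $\ell_\mu(q')\le\frac12$.

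*Choosing a target rate.* Write
$$[q^-_\lambda,q^+_\lambda]=\{q\in[0,\bar q_\lambda]:\ell_\lambda(q)\le\rho\}.$$
By the definition of $\rho$, if $\nu\le\lambda$ in $\mathcal F$ then $q^-_\nu\le q^+_\lambda$. The number $q^-_\lambda$ is the unique root of $\ell_\lambda=\rho$ in $[0,q^D_\lambda]$, so it is positive and continuous in $\lambda$.

Fix $0<\xi<\frac13\min\{1,\min_{\mathcal F}q^-\}$. There is $\zeta>0$ such that, for $\nu,\lambda\in\mathcal F$,
$$\nu\le\lambda+3\zeta\ \text{ and }\ q^-_\nu\ge q^-_\lambda-\zeta\quad\Longrightarrow\quad q^-_\nu\le\bar q_\lambda+\xi\ \text{ and }\ \ell_\lambda(q^-_\nu)\le\rho+\xi.\tag{7}$$
Otherwise, counterexamples with $\zeta\to0$ would have a limit point with $\nu\le\lambda$ and $q^-_\nu\in[q^-_\lambda,q^+_\lambda]$. This contradicts the continuity of $\ell$ and $\bar q$.

Choose $\nu_1,\dots,\nu_J\in\mathcal F$ so that each $\lambda\in\mathcal F$ has an index $j$ with $\|\nu_j-\lambda\|_\infty\le\zeta/2$ and $|q^-_{\nu_j}-q^-_\lambda|\le\zeta$. Order them by nonincreasing $q^-_{\nu_j}$. Take a price grid $\hat p_1,\dots,\hat p_F$ of mesh at most $\zeta/(2K)$, and let $W=\lceil\sqrt n\rceil$.

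*Test $j$* requires, for every $i$, a quota of $\lceil(\nu_j(\hat p_i)-\zeta)^+W\rceil$ sales within time $W$ at price $\hat p_i$. On $G$ and for large $n$, the test is passed if $\lambda\ge\nu_j-\zeta/2$, and passing it implies $\nu_j\le\lambda+3\zeta$. So some test is passed, and the first one passed satisfies the hypotheses of (7).

*Running the tests with a table.* Choose integer parking levels $P_j=P-3jW$, with $P=O(W)$, all above the sum of the quotas of all tests.

Before test $j$, every path that has failed the earlier tests is at one known count $y_0$. Let $y_i$ be $y_0$ plus the first $i$ quotas of test $j$. In the $i$-th time window, post $\hat p_i$ only when $y_{i-1}\le N<y_i$. A path that misses a quota is frozen for the rest of the test. So exactly the passing paths reach $y_F$.

Add two windows of length $O(W)$. In the first, post $\underline p$ only when $y_F\le N<P_j$. In the second, post $\underline p$ only when $N<y_F$. On $G$, passing paths end at $P_j$, and failing paths end at $y_F$, ready for the next test. Paths parked earlier are above $P_j$ and are undisturbed. All tests finish at a fixed time $u_0=O(W)$.

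*Selling at the target rate.* Put $q_j=q^-_{\nu_j}-2\xi>0$ and $e_j(t)=P_j+q_j(t-u_0)$. These lines stay at least $3W$ apart. In the band $-1\le y<2$, where $y=(N-e_j(t))/W$, post
$$\underline p\ \ \text{ if }y\le0,\qquad\underline p+y(\overline p-\underline p)\ \ \text{ if }0<y\le1,\qquad p_\infty\ \ \text{ if }y>1.$$

By (7), $q_j+\xi\le\bar q_\lambda$. Lemma 1 and the shut-off price then keep $N-e_j$ in $[-g(\xi),W+1]$. Total sales are $nq_j+O(W)<nx-1$.

Let $p^*=\gamma_\lambda(q_j+\xi)$, so that $\lambda(p^*)\ge q_j+\xi$. Let $y^*\in[0,1]$ satisfy $p^*=\underline p+y^*(\overline p-\underline p)$. Below the line $e_j+y^*W$, demand exceeds the slope of that line by at least $\xi$. On $G$ the path reaches this line within time $O(W)$. By Lemma 1, it never again falls more than $g(\xi)$ below it.

Hence all but $O(W)$ units are sold at prices of at least $p^*-o(1)\ge\gamma_\lambda(q^-_{\nu_j})-o(1)$. By (7), the regret is at most
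$$\rho+\xi+\frac{2\xi\overline p}{\underline p\beta}+o(1),$$
uniformly on $\mathcal F$. Let $n\to\infty$ and then $\xi\to0$. $\square$

### A.3 Proof of Theorem 3(a)

First run the table with unlimited stock. Define
$$U_t=\frac{N_t-xt}{W(t)}-p^D,\qquad\phi(u)=x-\lambda\big(\operatorname{clip}_{[\underline p,\overline p]}(p^D+u)\big),\qquad\Phi(u)=\int_0^u\phi(y)\,dy .$$
The demand rate is $x-\phi(U_t)$. The function $\phi$ is nondecreasing and $K$-Lipschitz, with $\phi(0)=0$. Since $|\phi(u)|\ge\beta$ for $|u|\ge\eta$, we have $\Phi(u)\ge\beta(|u|-\eta)^+$.

The measure $d\phi$ is supported where $p^D+u\in[\underline p,\overline p]$, so
$$|(p^D+u)\phi(u)-\Phi(u)|=\Big|\int_0^u(p^D+y)\,d\phi(y)\Big|\le\overline p\,|\phi(u)|.$$

Let $V_t=W(t)\Phi(U_t)$. Between sales, its derivative is $W'\big(\Phi-(p^D+U)\phi\big)-x\phi$. A sale changes it by at most $\phi+K/(2W)$. Its drift is therefore at most
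$$-\phi^2+\overline p\,|W'|\,|\phi|+\frac{MK}{2W}\ \le\ -\frac{\phi^2}2+\frac{\overline p^2W'^2}2+\frac{MK}{2W}.$$

The quantities $V_0$, $\int_0^nW'^2\,dt$ and $\int_0^ndt/W$ are all $O(n^{1/3})$. Dynkin's formula gives
$$\mathbb EV_n+\frac12\,\mathbb E\int_0^n\phi(U_t)^2\,dt=O(n^{1/3}).$$
Since $W(n)=n^{1/3}$, the lower bound on $\Phi$ yields $\mathbb E|N_n-nx|=O(n^{1/3})$.

Both terms on the right of (2) thus have expectation at most $O(n^{1/3})$. Imposing the stock limit loses at most a further $\overline p\,\mathbb E(N_n-\lfloor nx\rfloor)^+=O(n^{1/3})$. Dividing by $nr^D$ completes the proof. $\square$
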